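# Schedule-free SGD beats every learning rate schedule: a polynomial separation in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that schedule-free SGD can be polynomially faster than SGD under any learning rate schedule. We consider smooth nonconvex losses that are star-convex on a sublevel set and have no further structure outside it. With a constant learning rate and its original averaging weights, schedule-free SGD reaches excess loss $\tilde O(T^{-1/2})$ at its last iterate, which is optimal up to a logarithm. For SGD, with or without momentum, the best rate is $\Theta(T^{-1/3})$. This remains true if the step sizes are chosen in hindsight and the best average of the iterates is returned. More generally, methods that finish applying each gradient within $W$ steps have optimal error $\tilde\Theta(\min\{T^{-1/3},W^{-1/2}\})$. We also find the sharp threshold $1-\beta\asymp T^{-1/4}$ for the interpolation parameter, and we extend the separation to nonsmooth losses.

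## 1 Introduction

Neural networks are usually trained with a learning rate that decays according to a schedule. The schedule-free method of Defazio et al. (2024) replaces this decay with averaging, and it often performs as well as a tuned schedule or better. Starting from $z_1=x_1$, with $c_1=1$, its SGD version is

$$
x_t=(1-c_t)x_{t-1}+c_tz_t,\qquad y_t=(1-\kappa_t)z_t+\kappa_tx_t,\qquad z_{t+1}=z_t-\gamma g_t, \tag{SF}
$$

where $g_t$ is a stochastic gradient at $y_t$. The original method uses $c_t=1/t$ and a fixed $\kappa_t=\beta$, and it outputs $x_T$.

Ahn, Magakyan and Cutkosky (2024) showed that a variant with constant $c_t$ and random $\kappa_t$ finds stationary points of nonsmooth nonconvex losses at the optimal rate. They name as their main limitation that this does not explain why the method can do without a schedule. They also ask whether one choice of parameters can serve for both convex and nonconvex losses.

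The usual benchmarks make the first question hard to address. For convex Lipschitz losses, a tuned schedule is already optimal. For stationary points of smooth losses, plain SGD is already optimal. We study the *loss of the returned point* on nonconvex problems, and show that here the methods separate.

### 1.1 Our main result and approach

Call the set where the excess loss is at most twice its initial value the *basin*. We assume star-convexity, or more generally quasar-convexity, only in the basin.

> **Theorem 1 (Informal; see Sections 5 and 6).** For smooth losses that are star-convex in the basin:
>
> 1. Unmodified schedule-free SGD, with $c_t=1/t$, constant $\gamma\asymp T^{-1/2}$ and $1-\beta\lesssim T^{-1/4}$, has expected excess loss $\tilde O(T^{-1/2})$ at $x_T$.
> 2. There is a loss on which SGD, with any fixed momentum, has excess loss $\Omega(T^{-1/3})$ simultaneously for all step size sequences and all averages of its iterates.
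> 3. Up to logarithms, the rate in part 1 requires both a memory of order $T$ and $1-\beta\lesssim T^{-1/4}$.

The values of $\gamma$ and $c_t$ in part 1 are those prescribed by the convex theory.

Our approach tracks how much energy the gradient noise adds to the system, which we call the *heat*. One SGD step on an $L$-smooth loss with noise variance $\sigma^2$ can add $L\gamma^2\sigma^2$. With $\gamma\asymp T^{-1/2}$, the total does not vanish as $T$ grows. A convex loss releases this energy again, but a nonconvex loss can keep it. A schedule must then trade heat, of order $\sum_t\gamma_t^2$, against progress, of order $\sum_t\gamma_t$. The best trade gives $T^{-1/3}$.

Schedule-free SGD feeds each gradient into the query point slowly. Its heat at step $t$ is of order

$$
\gamma\sigma^2/t+(1-\beta)^2L\gamma^2\sigma^2 .
$$

The first term decays even though the learning rate is constant, and the second is controlled by $\beta$. Meanwhile $z_t$ makes progress at the full rate $\gamma$.

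### 1.2 Related work

For convex losses, the analysis of Defazio et al. (2024) builds on Nesterov and Shikhman (2015) and Cutkosky (2019). Schedules that know the horizon attain the same rate (Jain et al., 2019; Defazio et al., 2023), while horizon-free schedules lose polylogarithmic factors (see Li et al., 2026). Polynomial gaps between momentum and predetermined step sizes are known for noiseless acceleration (see Jung et al., 2026). Our gap occurs in the leading noise term and holds against step sizes chosen in hindsight.

For nonconvex losses, Ahn et al. (2024) use the online-to-nonconvex conversion of Cutkosky et al. (2023). We borrow their random interpolation in Section 4. The closest work on the unmodified method is Chae and Kim (2026), who show that the points $y_t$ attain the stationarity rate of SGD on smooth losses. Our energy function is a version of their Lyapunov function, and its expected drift appears in their analysis. We use it to control exits from the basin and to bound the loss at $x_T$.

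Quasar-convexity arises in learning linear dynamical systems (Hardt et al., 2018; Hinder et al., 2020), and star-convexity has been observed along neural network training paths (Zhou et al., 2019). When the condition holds globally, a random iterate of SGD has error $O(T^{-1/2})$ (Hardt et al., 2018; Gower et al., 2021), and the last iterate has error $\tilde O(T^{-1/3})$ (Orvieto and Lucchi, 2019). Theorem 5 shows that the latter exponent cannot be improved. Momentum methods for quasar-convex losses have been analyzed using line search (Hinder et al., 2020; Fu et al., 2023), random update times (Wang and Wibisono, 2023), and online learning (Kovalev, 2026).

Our lower bounds use a device of Drori and Shamir (2020): the noise pushes the iterate along a fresh coordinate onto a flat part of the loss. They apply it to the gradient norm of SGD. To our knowledge, the separation in loss, its dependence on memory, and the threshold for $\beta$ are new.

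## 2 Preliminaries

Norms are Euclidean unless marked. We write $\Lambda=1+\ln T$, and $C$ denotes an absolute constant. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$, which determines $x_t$ and $z_t$.

### 2.1 Assumptions on the loss and the oracle

Throughout, $F:\mathbb R^d\to\mathbb R$ is differentiable and has a global minimizer $u$ with $\|x_1-u\|\le D$. We normalize $F(u)=0$, so that $F$ is the excess loss, and we put $\Delta=F(x_1)$.

**Assumption 1 (Quasar-convex basin).** For some $k\ge1$,

$$
F(y)\le k\langle\nabla F(y),y-u\rangle\qquad\text{whenever }F(y)\le2\Delta. \tag{1}
$$

The case $k=1$ is star-convexity. We say that (1) holds *globally* if the inequality holds for every $y$. Convex losses satisfy it globally with $k=1$. Hence no algorithm can improve on the rate $T^{-1/2}$ under this assumption (Nemirovski and Yudin, 1983).

**Assumption 2 (Oracle).** Given the past and the query point $y$, the oracle returns $g$ with $\mathbb Eg=\nabla F(y)$ and $\mathbb E\|g-\nabla F(y)\|^2\le\sigma^2$.

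### 2.2 Methods with bounded memory

We compare schedule-free SGD with the following class.

**Definition 1 (Memory).** A run of $T$ steps has *memory $W$* if its query points are $y_t=x_1-\sum_{s<t}h_{t,s}g_s$ and there are numbers $\gamma_s\ge0$ such that

$$
0\le h_{s+1,s}\le h_{s+2,s}\le\dots\le\gamma_s,\qquad h_{t,s}\ge0.9\,\gamma_s\quad\text{for }t\ge s+W.
$$

An *output* of the run is any point $x_1-\sum_{s\le T}\bar h_sg_s$ with $0\le\bar h_s\le\gamma_s$.

The coefficients may depend on $F$ and on all of the noise, including future noise. The outputs include every convex combination of the iterates. Here are some examples.

- SGD with any nonnegative step sizes has $W=1$. This covers clipping, normalization and line search. Mini-batch SGD has memory equal to its largest batch size.
- Heavy ball, $y_{t+1}=y_t+\mu(y_t-y_{t-1})-\eta_tg_t$, has $h_{t,s}=\eta_s(1-\mu^{t-s})/(1-\mu)$. It has memory $\lceil3/(1-\mu)\rceil$ for any $\eta_t\ge0$.
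- The variant of Ahn et al. (2024), with $c_t=c$ and $\kappa_t\in[1-c,1]$, has $h_{t,s}=\gamma(1-\kappa_t(1-c)^{t-s})$ and memory $\lceil3/c\rceil$.

In contrast, the original schedule-free method has $h_{t,s}=\gamma(1-\beta s/t)$. For $\beta$ near $1$, its memory is of order $T$.

## 3 General framework: energy and heat

In Theorems 2 and 3 we run (SF) with

$$
c_t=\frac{k}{t+k-1},
$$

which is $1/t$ when $k=1$. We will use the facts

$$
\frac1{c_{t+1}}=\frac1{c_t}+\frac1k,\qquad \frac1T\le c_T\le\frac kT,\qquad\sum_{t<T}c_{t+1}\le k\ln T. \tag{2}
$$

Put $e_t=z_t-x_t$, and define the *kinetic energy* by

$$
K_1=0,\qquad K_{t+1}=\frac{c_{t+1}}{2\gamma}\|e_t-\gamma g_t\|^2 .
$$

When analyzing round $t$, we abbreviate $c=c_{t+1}$.

**Lemma 1.** For every $t$,

$$
\frac{c\|e_t\|^2}{2\gamma}\le\frac{c_t\|e_t\|^2}{2\gamma}\le(1-c)K_t,\qquad K_{t+1}\le(1-c)K_t-c\langle g_t,e_t\rangle+\frac{c\gamma}2\|g_t\|^2 .
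$$

*Proof.* We have $e_1=0$ and $e_t=(1-c_t)(e_{t-1}-\gamma g_{t-1})$. Hence $c_t\|e_t\|^2/(2\gamma)=(1-c_t)^2K_t$. The first claim follows from $c\le c_t\le1$. The second follows by expanding $K_{t+1}$. ∎

The term $-c\langle g_t,e_t\rangle$ will cancel, in expectation, the change in the loss caused by averaging. Thus the sum of loss and kinetic energy grows only slowly. The next lemma shows that the same growth pays for all runs that leave the basin.

**Lemma 2 (Heat controls exits).** Let $V_t\ge0$ be adapted, with $V_1=\Delta$. Suppose that $V_{t+1}\le V_t+M_t+N_t$, where $M_t$ and $N_t$ are determined by the end of round $t$ and

$$
\mathbb E_tM_t=0,\qquad\mathbb E_tM_t^2\le8q_tV_t,\qquad N_t\ge0,\qquad\mathbb E_tN_t\le q_t
$$

for deterministic $q_t$. Define the *heat* $Q=\sum_{t<T}q_t$ and the exit time $\tau=\min\{t:V_t>3\Delta/2\}$. Then

$$
\mathbb EV_T\le\Delta+Q,\qquad\mathbb E[V_T;\,\tau\le T]\le80\,Q .
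$$

*Proof.* See Appendix A. ∎

Each upper bound now has two steps. We first compute the heat, which does not use Assumption 1. We then show progress up to time $\tau$, using (1) and the regret of the base iterates $z_t$.

## 4 Warm-up: nonsmooth losses

### 4.1 Schedule-free SGD with random interpolation

We keep the random $\kappa_t$ of Ahn et al. (2024), but use the decreasing weights $c_t$.

**Theorem 2.** Let $F$ be $G$-Lipschitz, let Assumptions 1 and 2 hold, and put $\Gamma^2=G^2+\sigma^2$. Draw $\kappa_t$ independently and uniformly from $[1-c_{t+1},1]$. For every $\gamma>0$ and $T\ge1$,

$$
\mathbb EF(x_T)\le Ck\Big(\frac{D^2}{\gamma T}+\gamma\Gamma^2\Lambda\Big).
$$

If (1) holds globally, the factor $\Lambda$ can be removed.

The choice $\gamma=D/(\Gamma\sqrt T)$ gives the rate $\tilde O(k\Gamma D/\sqrt T)$.

*Proof.* **Heat.** The point $y_t$ is uniform on the segment from $x_t$ to $x_t+ce_t$. Therefore $\bar g_t=\mathbb E_tg_t$ satisfies $c\langle\bar g_t,e_t\rangle=F(x_t+ce_t)-F(x_t)$. Since $x_{t+1}=x_t+ce_t-c\gamma g_t$,

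$$
F(x_{t+1})\le F(x_t)+c\langle\bar g_t,e_t\rangle+c\gamma G\|g_t\|. \tag{3}
$$

Let $V_t=F(x_t)+K_t$. Lemma 1 gives

$$
V_{t+1}\le V_t-cK_t+M_t+N_t, \tag{4}
$$

where $M_t=c\langle\bar g_t-g_t,e_t\rangle$ and $N_t=c\gamma(G\|g_t\|+\|g_t\|^2/2)$. We have $\mathbb E_tN_t\le q_t:=\frac32c\gamma\Gamma^2$ and

$$
\mathbb E_tM_t^2\le c^2\Gamma^2\|e_t\|^2\le2c\gamma\Gamma^2K_t\le8q_tV_t .
$$

So Lemma 2 applies, with $Q\le\frac32k\gamma\Gamma^2\ln T$.

**Progress.** If $\Delta<2\gamma G^2$, the bound $\mathbb EF(x_T)\le\Delta+Q$ already proves the claim. Assume $\Delta\ge2\gamma G^2$. By Young's inequality and Lemma 1,

$$
2cG\|e_t\|\le\frac{c^2\|e_t\|^2}{2\gamma}+2\gamma G^2\le cK_t+2\gamma G^2. \tag{5}
$$

For $t<\tau$ this gives $F(y_t)\le F(x_t)+cG\|e_t\|\le V_t+\gamma G^2\le2\Delta$, so (1) applies at $y_t$. Write $z_t-u=(y_t-u)+e_t-(y_t-x_t)$, and use $\|y_t-x_t\|\le c\|e_t\|$ and $k\ge1$. We obtain

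$$
\langle\bar g_t,z_t-u\rangle\ge F(x_t)/k+\langle\bar g_t,e_t\rangle-2cG\|e_t\| .
$$

Together with (5), this yields

$$
\mathbb E_t\frac{\|z_{t+1}-u\|^2}{2\gamma}\le\frac{\|z_t-u\|^2}{2\gamma}-\frac{F(x_t)}k-\langle\bar g_t,e_t\rangle+cK_t+\frac52\gamma\Gamma^2. \tag{6}
$$

Set $Z_t=F(x_t)/c_t+\|z_t-u\|^2/(2\gamma)+V_t$. Divide (3) by $c$, add (4), take conditional expectations, and add (6). By (2), the result is $\mathbb E_tZ_{t+1}\le Z_t+5\gamma\Gamma^2$ for $t<\tau$. Also $Z_1\le2GD+D^2/(2\gamma)\le3D^2/(2\gamma)+\gamma G^2$. Hence

$$
\mathbb E[F(x_T);\,\tau>T]\le c_T\,\mathbb EZ_{T\wedge\tau}\le k\Big(\frac{3D^2}{2\gamma T}+5\gamma\Gamma^2\Big).
$$

Lemma 2 bounds the remaining part by $80Q$. If (1) holds globally, the progress argument works with $\tau=\infty$ and no restriction on $\Delta$, so $Q$ does not appear. ∎

### 4.2 Other base optimizers

When (1) holds globally, a slightly different interpolation allows any base optimizer and any weights. The following identity combines the conversions of Cutkosky (2019) and Cutkosky et al. (2023). It is close in spirit to Wang and Wibisono (2023) and Kovalev (2026).

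**Proposition 1.** Let $F$ be Lipschitz and let Assumption 2 hold. Fix weights $w_t>0$, and put $A_t=w_1+\dots+w_t$ and $A_0=0$. Let $z_t$ be any square-integrable points chosen from the past. For $\rho\in(A_{t-1},A_t]$ define

$$
x(\rho)=z_t+(A_{t-1}/\rho)^k(x_{t-1}-z_t).
$$

Set $x_t=x(A_t)$, and query $y_t=x(\rho_t)$ with $\rho_t$ uniform on this interval. Then

$$
A_T\,\mathbb EF(x_T)=k\,\mathbb E\sum_{t\le T}w_t\langle g_t,z_t-u\rangle+\mathbb E\sum_{t\le T}w_t\big(F(y_t)-k\langle\nabla F(y_t),y_t-u\rangle\big).
$$

*Proof.* Since $x'(\rho)=\frac k\rho(z_t-x(\rho))$, the derivative of $\rho F(x(\rho))$ is $F(x(\rho))+k\langle\nabla F(x(\rho)),z_t-x(\rho)\rangle$. Integrating over the interval gives

$$
A_tF(x_t)-A_{t-1}F(x_{t-1})=w_t\,\mathbb E_t\big[F(y_t)+k\langle\nabla F(y_t),z_t-y_t\rangle\big].
$$

Split $z_t-y_t=(z_t-u)-(y_t-u)$, use unbiasedness, and sum over $t$. ∎

Under the global condition, the last sum is nonpositive. Every regret bound for the base optimizer then becomes a last-iterate bound. In particular, an anytime online learner gives the rate $O(k\Gamma D/\sqrt T)$ at every $T$.

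## 5 Unmodified schedule-free SGD attains the convex rate

For smooth losses no randomization is needed.

**Theorem 3.** Let $F$ be $L$-smooth and let Assumptions 1 and 2 hold. Run (SF) with $\kappa_t=\beta\in[0,1]$ and $\gamma\le1/(8kL\Lambda)$. Then

$$
\mathbb EF(y_T)\le C\Big(\frac{kD^2}{\gamma T}+k\gamma\sigma^2\Lambda+(1-\beta)^2L\gamma^2\sigma^2T\Big). \tag{7}
$$

If also $\beta\ge1/2$ and $(1-\beta)^2L\gamma T\le1$, then

$$
\mathbb EF(x_T)\le Ck\Big(\frac{D^2}{\gamma T}+\gamma\sigma^2\Lambda\Big). \tag{8}
$$

If (1) holds globally, the factor $\Lambda$ can be removed from (7) and (8).

*Proof.* See Appendix B. ∎

Take $k=1$ and

$$
\gamma=\min\Big\{\frac D{\sigma\sqrt T},\frac1{8L\Lambda}\Big\},\qquad1-\beta\le\min\Big\{\frac12,\ \sqrt{\frac\sigma{LD}}\;T^{-1/4}\Big\}.
$$

Then (8) gives

$$
\mathbb EF(x_T)=\tilde O\Big(\frac{\sigma D}{\sqrt T}+\frac{LD^2}T\Big). \tag{9}
$$

The hypotheses at time $T$ imply those at every earlier time, so (8) also holds along the way.

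When $\beta=0$, the sequence $y_t$ is plain SGD. For $k=1$ and large $T$, the choice $\gamma=(D^2/(L\sigma^2T^2))^{1/3}$ in (7) gives

$$
\mathbb EF(y_T)=O\big((L\sigma^2D^4/T)^{1/3}\big). \tag{10}
$$

We now show that no schedule improves on (10).

## 6 No schedule can match schedule-free SGD

### 6.1 Long memory is necessary

> **Theorem 4.** There is an absolute constant $a>0$ with the following property. Let $L,\sigma,D>0$, let $1\le W\le T$ be integers, and let
> $$
> 0<\Delta\le a\min\Big\{LD^2,\ \Big(\frac{L\sigma^2D^4}T\Big)^{1/3},\ \frac{\sigma D}{\sqrt W}\Big\}.
> $$
> There is an $L$-smooth, $2\sqrt{L\Delta}$-Lipschitz loss with $F(x_1)=\Delta$ that satisfies Assumption 1 with $k=1$. There is also an oracle $g_t=\nabla F(y_t)+\xi_t$ with i.i.d. mean-zero noise and $\|\xi_t\|\le\sigma$. For this pair, with probability at least $0.99$ over $\xi_1,\dots,\xi_T$, every output $\bar x$ of every run with memory $W$ satisfies $F(\bar x)\ge0.8\Delta$.

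*Proof sketch.* The loss has one slow coordinate along which the method must travel. In each other coordinate it is a staircase with flat steps at every scale. Each noise vector moves two fresh coordinates, and one of them lands on a flat step whatever the step size is. The slopes are too gentle to cancel most of these moves within $W$ iterations. The loss gained in this way stays in place, and it carries the run out of the basin before the slow coordinate has moved far. The complete proof is in Appendix C. ∎

The bound is tight for every memory.

**Corollary 1.** Fix $L,\sigma,D$ and $k=1$. For $1\le W\le T$, the best worst-case expected excess loss among methods with memory $W$ is

$$
\tilde\Theta\big(\min\{T^{-1/3},\,W^{-1/2}\}\big).
$$

For $W\le T^{2/3}$ it is $\Theta(T^{-1/3})$.

*Proof.* The lower bound is Theorem 4. SGD has memory $1$ and achieves (10). Alternatively, run schedule-free SGD until time $W$, set $\gamma_s=0$ for $s\ge W$, query $z_W$ afterwards, and output $x_W$. This run has memory $W$, and (9) applies with $W$ in place of $T$. ∎

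**Corollary 2.** For $G$-Lipschitz losses satisfying Assumption 1 with $k=1$, methods with memory $W$ have worst-case error

$$
\Omega\big(\min\{GD,\ D\sqrt{G\sigma}\,T^{-1/4},\ \sigma D/\sqrt W\}\big).
$$

*Proof.* Apply Theorem 4 with $L=G^2/(4\Delta)$. ∎

Thus for Lipschitz losses every schedule with fixed momentum has error $\Omega(T^{-1/4})$, against $\tilde O(T^{-1/2})$ in Theorem 2.

### 6.2 Interpolation close to one is necessary

The next bound holds even under global star-convexity, and it allows arbitrary memory. In return, the parameters and the output rule must be fixed in advance. Some restriction is unavoidable, since a random iterate of SGD is optimal under the global condition.

**Theorem 5.** Run (SF) with deterministic step sizes $\gamma_t>0$ and deterministic $c_t,\kappa_t\in[0,1]$. Suppose that $1-\kappa_t+\kappa_tc_t\ge\nu>0$ for all $t$. Let $\bar x=x_1-\sum_{s\le T}h_sg_s$ with deterministic $h_s\in[0,\gamma_s]$. There are an $L$-smooth, globally star-convex loss and an oracle satisfying Assumption 2 such that, almost surely,

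$$
F(\bar x)\ge\frac18\min\Big\{\frac{LD^2}8,\ \Big(\frac{\nu^2L\sigma^2D^4}{40\,T}\Big)^{1/3}\Big\}.
$$

*Proof.* See Appendix D. ∎

The case $\nu=1$ covers SGD with any fixed schedule and any fixed averaging weights. For $\kappa_t=\beta$ we can take $\nu=1-\beta$. Combine this with (7) and the convex lower bound, for fixed $L,\sigma,D$. After tuning $\gamma$, the worst-case error of $y_T$ on globally star-convex losses is

$$
\Theta\big(T^{-1/2}+(1-\beta)^{2/3}T^{-1/3}\big).
$$

The upper bound uses $\gamma\asymp\min\{T^{-1/2},((1-\beta)T)^{-2/3}\}$. Likewise, by (8) and Theorem 5, the output $x_T$ can attain $O(T^{-1/2})$ on this class **if and only if** $1-\beta=O(T^{-1/4})$.

### 6.3 Practical insights from our results

First, for $c_t=1/t$ we have $x_T=x_1-\gamma\sum_{s<T}(1-s/T)g_s$. These are the coefficients of a linear decay schedule. The two methods differ only in where they evaluate the gradients, and Theorems 3 and 4 show that this difference changes the exponent of the rate.

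Second, the convex theory allows any $\beta$, whereas our threshold requires $\beta$ to grow slowly with the length of the run. For $T$ between $10^4$ and $10^7$, the value $1-T^{-1/4}$ ranges from $0.9$ to about $0.98$. These are the values commonly used following Defazio et al. (2024). The agreement is only suggestive, because the threshold also involves the factor $\sqrt{\sigma/(LD)}$.

Third, the weights matter. The stationarity tuning of Ahn et al. (2024) has memory of order $T^{4/7}$, so it is subject to the $T^{-1/3}$ lower bound. The original weights $c_t=1/t$ escape it.

Finally, the optimal rates are reached with $\gamma\asymp T^{-1/2}$ for schedule-free SGD and $\gamma\asymp T^{-2/3}$ for SGD. This agrees with the observation that schedule-free methods favor larger learning rates.

## 7 Discussion

Decaying the learning rate reduces heat and progress together. Schedule-free averaging reduces heat while keeping the progress of the base optimizer, and on nonconvex losses this is worth a polynomial factor. Several questions remain.

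**Beyond a quasar-convex basin.** Efficient convergence to the minimum requires some structure, and our loss bounds rely on (1). The heat estimates do not. It would be useful to combine them with progress conditions that allow curved valleys.

**Preconditioned methods.** Proposition 1 allows adaptive base optimizers, but only under the global condition. Our lower bounds concern scalar coefficients and do not cover Adam.

**Unknown horizons.** As in the convex theory, the best constant learning rate in Theorems 2 and 3 depends on $T$. We do not know whether the logarithm in the basin setting is necessary for all methods.

**Typical instances.** Our hard losses are high-dimensional and depend on $T$. Whether neural network losses retain heat in the same way is an empirical question.

## References

- K. Ahn, G. Magakyan, A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. arXiv, 2024.
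- J. Chae, D. Kim. Understanding schedule-free methods in nonconvex optimization: Rate guarantees and escaping saddles. arXiv:2607.09167, 2026.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv, 2023.
- A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, A. Cutkosky. The road less scheduled. NeurIPS, 2024.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- Q. Fu, D. Xu, A. Wilson. Accelerated stochastic optimization methods under quasar-convexity. ICML, 2023.
- R. Gower, O. Sebbouh, N. Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. AISTATS, 2021.
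- M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.
- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
- P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.
- M. Jung, H. Cho, C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.
- D. Kovalev. Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522, 2026.
- R. Li, K. Chen, T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. JOTA, 2015.
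- A. Orvieto, A. Lucchi. Continuous-time models for stochastic optimization algorithms. NeurIPS, 2019.
- J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. ICLR, 2023.
- Y. Zhou, J. Yang, H. Zhang, Y. Liang, V. Tarokh. SGD converges to global minimum in deep learning via star-convex path. ICLR, 2019.

# Appendix

## A Proof of the exit bound (Lemma 2)

The first claim follows from $\mathbb E_tV_{t+1}\le V_t+q_t$. It implies the second when $\Delta=0$, so assume $\Delta>0$.

Let $X=\sum_{t<\tau\wedge T}M_t$ and $R=\sum_{t<T}N_t$. Then $\mathbb ER\le Q$. Martingale differences are orthogonal, and $V_t\le3\Delta/2$ for $t<\tau$, so $\mathbb EX^2\le12\Delta Q$. On the event $\{\tau\le T\}$,

$$
V_\tau\le\Delta+X+R\le\frac{5\Delta}4+\frac{X^2}\Delta+R\le\frac56V_\tau+\frac{X^2}\Delta+R .
$$

Hence $\mathbb E[V_\tau;\tau\le T]\le6(12Q+Q)=78Q$. For each $j\le T$ we have $\mathbb E_jV_T\le V_j+Q$. Applying this on $\{\tau=j\}$ and summing gives $\mathbb E[V_T;\tau\le T]\le79Q$. ∎

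## B Proof of the smooth upper bound (Theorem 3)

Write

$$
\alpha=1-\beta,\qquad\nabla_t=\nabla F(y_t),\qquad\xi_t=g_t-\nabla_t,\qquad\eta=\gamma(\alpha+\beta c).
$$

Then $c\gamma\le\eta\le\gamma\le1/(2L)$. Since $F\ge0$ is $L$-smooth, $\|\nabla F\|^2\le2LF$.

The updates give $z_t-y_t=\beta e_t$ and $y_{t+1}-y_t=\beta ce_t-\eta g_t$. By smoothness,

$$
F(y_{t+1})\le F(y_t)+\beta c\langle\nabla_t,e_t\rangle-\eta\langle\nabla_t,g_t\rangle+L\beta^2c^2\|e_t\|^2+L\eta^2\|g_t\|^2. \tag{11}
$$

### B.1 Heat

Set $V_t=F(y_t)+\beta K_t$ and $p=L\eta^2+\beta c\gamma/2$. Note that $0\le p\le\eta$. Lemma 1 gives $L\beta^2c^2\|e_t\|^2\le\beta cK_t$. Adding $\beta$ times the recursion for $K_t$ to (11), we get

$$
V_{t+1}\le V_t-\beta c\langle\xi_t,e_t\rangle-\eta\langle\nabla_t,g_t\rangle+p\|g_t\|^2\le V_t+M_t+N_t,
$$

where

$$
M_t=\langle\xi_t,(2p-\eta)\nabla_t-\beta ce_t\rangle,\qquad N_t=p\|\xi_t\|^2 .
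$$

In the last step we dropped the term $(p-\eta)\|\nabla_t\|^2\le0$.

Take $q_t=p\sigma^2$. Since $|2p-\eta|\le\eta$,

$$
\mathbb E_tM_t^2\le2\sigma^2\big(\eta^2\|\nabla_t\|^2+\beta^2c^2\|e_t\|^2\big)\le2\sigma^2\big(2L\eta^2F(y_t)+2\beta c\gamma\cdot\beta K_t\big)\le8q_tV_t .
$$

So Lemma 2 applies. Moreover $p\le2\alpha^2L\gamma^2+\frac32c\gamma$, and therefore

$$
Q\le2\alpha^2L\gamma^2\sigma^2T+\tfrac32k\gamma\sigma^2\ln T. \tag{12}
$$

### B.2 Progress

For $t<\tau$ we have $F(y_t)\le V_t\le2\Delta$. Thus (1) gives

$$
\mathbb E_t\frac{\|z_{t+1}-u\|^2}{2\gamma}\le\frac{\|z_t-u\|^2}{2\gamma}-\frac{F(y_t)}k-\beta\langle\nabla_t,e_t\rangle+\frac\gamma2\big(\|\nabla_t\|^2+\sigma^2\big).
$$

Add the conditional expectation of (11), divided by $c$. The terms $\beta\langle\nabla_t,e_t\rangle$ cancel. The coefficient of $\|\nabla_t\|^2$ is $\gamma/2+L\eta^2/c-\eta/c\le0$. For $t<T$, the coefficient of $\sigma^2$ is at most $\frac32\gamma+2\alpha^2L\gamma^2/c_T$. Define

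$$
Z_t=\frac{F(y_t)}{c_t}+\frac{\|z_t-u\|^2}{2\gamma}.
$$

By (2), for $t<\tau\wedge T$,

$$
\mathbb E_tZ_{t+1}\le Z_t+Lc\|e_t\|^2+\sigma^2\Big(\frac32\gamma+\frac{2\alpha^2L\gamma^2}{c_T}\Big). \tag{13}
$$

Let $\zeta_t=\max_{s\le t}\mathbb EZ_{s\wedge\tau}$. The point $x_t$ is a convex combination of $z_1,\dots,z_t$ with deterministic weights, and $\|z_s-u\|^2\le2\gamma Z_s$. From $\|e_t\|^2\le2\|z_t-u\|^2+2\|x_t-u\|^2$ we obtain

$$
\mathbb E[\|e_t\|^2;\,t<\tau]\le8\gamma\zeta_t. \tag{14}
$$

Hence (13) implies

$$
\zeta_{t+1}\le(1+8L\gamma c_{t+1})\zeta_t+\sigma^2\Big(\frac32\gamma+\frac{2\alpha^2L\gamma^2}{c_T}\Big).
$$

The product of the factors $1+8L\gamma c_{t+1}$ is at most $\exp(8L\gamma k\ln T)\le3$. Also $Z_1\le LD^2/2+D^2/(2\gamma)\le D^2/\gamma$. Therefore

$$
c_T\zeta_T\le3\Big(\frac{kD^2}{\gamma T}+\frac32k\gamma\sigma^2+2\alpha^2L\gamma^2\sigma^2T\Big). \tag{15}
$$

### B.3 Conclusion

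Splitting according to whether $\tau>T$ gives $\mathbb EF(y_T)\le c_T\zeta_T+80Q$. With (12) and (15), this proves (7).

Now suppose that $\beta\ge1/2$ and $\alpha^2L\gamma\le1/T$, so that $\alpha^2L\gamma\le c_T$. Since $x_T-y_T=-\alpha e_T$, smoothness and Young's inequality give

$$
F(x_T)\le F(y_T)+\frac{\|\nabla_T\|^2}{2L}+L\alpha^2\|e_T\|^2\le2F(y_T)+\frac{c_T}\gamma\|e_T\|^2 .
$$

By (14), the expectation of the right side on $\{\tau>T\}$ is at most $10c_T\zeta_T$. By Lemma 1, the right side is always at most $2F(y_T)+2K_T\le4V_T$. Thus $\mathbb EF(x_T)\le10c_T\zeta_T+320Q$, which proves (8).

If (1) holds globally, Section B.2 applies with $\tau=\infty$, and $Q$ does not appear. ∎

## C Proof of the memory lower bound (Theorem 4)

We take $a\le1/1200$ and shrink it once more at the end. Put

$$
\lambda=\frac\Delta{D^2},\qquad\ell=\frac L{140},\qquad\vartheta=\frac\sigma{1600W},\qquad S=\frac{D^2}{100\Delta}.
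$$

Then $\lambda\le\ell$ and $\lambda S=1/100$.

### C.1 The staircase

Define the flat set

$$
\Pi=\{0\}\cup\bigcup_{j\in\mathbb Z}[2\cdot16^j,\,16^{j+1}].
$$

Let $\psi$ be the even function with $\psi(0)=0$ and

$$
\psi'(v)=\min\{\ell\operatorname{dist}(v,\Pi),\ \vartheta\}\qquad(v\ge0).
$$

It is nonnegative and $\ell$-smooth. Hence $\psi(v)\le\ell v^2/2$ and $\psi'(v)^2\le2\ell\psi(v)$. Also $v\psi'(v)\ge0$ and $|\psi'|\le\vartheta$.

**Lemma 3.** Let $v>0$.

1. We have $\psi(v)\ge\frac v{64}\min\{\ell v/128,\vartheta\}$.
2. For at least one $A\in\{v,4v\}$, the interval $[0.6A,1.2A]$ lies in $\Pi$.

*Proof.* The gaps of $\Pi$ are the intervals $(b,2b)$ with $b=16^j$. Choose such a $b$ with $2b\le v<32b$. On the middle half of $(b,2b)$ we have $\psi'\ge\min\{\ell b/4,\vartheta\}$. Integrating proves the first claim.

The interval $[0.6A,1.2A]$ meets the gap $(b,2b)$ exactly when $A\in(5b/6,10b/3)$. If $v$ lies in such a range, then $4v\in(10b/3,40b/3)$. This lies between that range and the next one, which starts at $40b/3$. ∎

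### C.2 The loss and the oracle

Write points as $x=(r,w)\in\mathbb R\times\mathbb R^{100T^2}$, and set $u=0$ and $x_1=(D,0)$. Define

$$
H(w)=\sum_i\psi(w_i),\qquad F_0(x)=\lambda\|x\|^2+\frac{r^2}{D^2}H(w),\qquad F=\Phi\circ F_0 .
$$

Here $\Phi(0)=0$. The derivative $\Phi'$ equals $1$ on $[0,2\Delta]$, decreases linearly to $0$ on $[2\Delta,4\Delta]$, and vanishes afterwards.

Then $F(x_1)=\Delta$. The basin is $\{F_0\le2\Delta\}$, and on it

$$
\langle\nabla F(x),x\rangle=2F_0(x)+\frac{r^2}{D^2}\sum_iw_i\psi'(w_i)\ge F(x).
$$

So Assumption 1 holds with $k=1$.

The gradient of $F$ vanishes where $F_0\ge4\Delta$. Where $F_0\le4\Delta$, we have

$$
\|x\|\le2D,\qquad H\le2\ell D^2,\qquad|r|\sqrt H/D\le2\sqrt\Delta,\qquad\|\nabla H\|\le\min\{\ell\|w\|,\sqrt{2\ell H}\}.
$$

On this set, therefore,

$$
\|\nabla F_0\|\le2\lambda\|x\|+\frac{2|r|H}{D^2}+\frac{r^2}{D^2}\|\nabla H\|\le16\sqrt{\ell\Delta}.
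$$

On the same set, each of the $rr$, $rw$ and $ww$ blocks of the Hessian of $r^2H/D^2$ has norm at most $4\ell$. Thus $\|\nabla^2F_0\|\le2\lambda+8\ell\le10\ell$ there. The gradient of $F$ is locally Lipschitz, and almost everywhere

$$
\|\nabla^2F\|\le10\ell+\frac{256\ell\Delta}{2\Delta}\le L .
$$

Hence $F$ is $L$-smooth and $2\sqrt{L\Delta}$-Lipschitz.

We need one more estimate. For any set $I$ of at most $2W$ of the $w$-coordinates, and any $x$,

$$
\sum_{i\in I}|\partial_iF(x)|\le2\lambda\sqrt{2W}\cdot2D+2W\cdot4\vartheta\le\frac\sigma{100}. \tag{16}
$$

The last step uses $\Delta\le\sigma D/(1200\sqrt W)$.

Split the $w$-coordinates into $50T^2$ pairs. The noise $\xi_t$ chooses a pair uniformly at random. It equals $\pm(\sigma/5,4\sigma/5)$ on that pair, with a uniform sign, and is zero elsewhere. It has mean zero, and $\|\xi_t\|\le\|\xi_t\|_1=\sigma$.

With probability at least $0.99$, the $T$ chosen pairs are distinct. Fix such a realization and any run with memory $W$. The rest of the proof is deterministic. Call the pair chosen at time $s$ *pair $s$*. Since $\partial_iF=0$ whenever $w_i=0$, both $y_t$ and $\nabla F(y_t)$ vanish on pair $s$ for all $t\le s$.

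### C.3 The run cannot travel far

Call a time $t\le T$ *active* if $F_0(y_t)<4\Delta$. At all other times $\nabla F(y_t)=0$. We prove by induction that every active time satisfies

$$
r(y_t)\ge0.9D,\qquad\sum_{s<t}h_{t,s}\le S/2. \tag{17}
$$

Time $1$ is active and satisfies (17).

**Lemma 4.** Suppose that (17) holds at all active times up to $n\ge1$. Let $\bar x=x_1-\sum_{s\le n}\bar h_sg_s$ with $0\le\bar h_s\le\gamma_s$, and suppose that $\|\bar x\|\le2D$. Then

$$
\sum_{s\le n,\ s\text{ active}}\bar h_s\le S,\qquad r(\bar x)\ge0.9D .
$$

*Proof.* Let $t'$ be the last active time up to $n$. For $s\le t'-W$ we have $\bar h_s\le\gamma_s\le h_{t',s}/0.9$. By (17), these coefficients sum to at most $S/1.8$.

Let $J=\{s\ge1:t'-W<s\le t'\}$. Consider the at most $2W$ coordinates in the pairs indexed by $J$. The noise contributes to $\bar x$ a vector of $\ell_1$ norm $\sigma\sum_{s\in J}\bar h_s$ on these coordinates. True gradients from times before $J$ vanish on them, and true gradients from times in $(t',n]$ are zero. By (16),

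$$
0.99\,\sigma\sum_{s\in J}\bar h_s\le\sqrt{2W}\,\|\bar x\|\le2\sqrt{2W}D .
$$

Hence $\sum_{s\in J}\bar h_s\le3\sqrt WD/\sigma\le S/4$. This proves the first claim.

The noise has no $r$-component. At an active time $s\le n$,

$$
|\partial_rF(y_s)|\le\frac{2F_0(y_s)}{r(y_s)}\le\frac{8\Delta}{0.9D}.
$$

Therefore $r(\bar x)\ge D-8\Delta S/(0.9D)\ge0.9D$. ∎

Now let $t\ge2$ be active, and assume (17) at all earlier active times. Write $h_s=h_{t,s}$ and $m=\sum_{s<t}h_s$. Since $\|y_t\|\le2D$, Lemma 4 gives

$$
r(y_t)\ge0.9D,\qquad\sum_{s<t,\ s\text{ active}}h_s\le S. \tag{18}
$$

It remains to prove $m\le S/2$.

**Most of the noise is not cancelled.** Let $P_s$ be the projection onto pair $s$, and put

$$
I_s=\sum_{s<j<\min\{s+W,\,t\}}h_j\|P_s\nabla F(y_j)\|_1 .
$$

Each $j$ occurs for fewer than $W$ values of $s$. So (16) gives $\sum_sI_s\le\sigma m/100$. Call $s<t$ *good* if $h_s>0$ and $I_s\le\sigma h_s/50$. Then

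$$
\sum_{s\text{ good}}h_s\ge m/2. \tag{19}
$$

**Each good pair has a coordinate that stays on a flat step.** Fix a good $s$. By Lemma 3, one coordinate $i$ of pair $s$ has

$$
[0.6A,1.2A]\subset\Pi,\qquad\text{where }A=h_s|\xi_{s,i}|\ge\sigma h_s/5 .
$$

By symmetry, assume $\xi_{s,i}<0$. We claim that $(y_j)_i\in[0.6A,1.2A]$ for all $s+W\le j\le t$, and also for $j=t$ if $t<s+W$. We argue by induction on $j$, using

$$
(y_j)_i=h_{j,s}|\xi_{s,i}|-\sum_{s<l<j}h_{j,l}\,\partial_iF(y_l).
$$

- The first term lies in $[0.9A,A]$, by Definition 1.
- Since $h_{j,l}\le h_l$, the terms with $l<s+W$ have total absolute value at most $I_s\le0.1A$.
- For $l\ge s+W$, the induction hypothesis places $(y_l)_i$ in $\Pi$. Then $|\partial_iF(y_l)|\le2.4\lambda A$ if $l$ is active, and this derivative is zero otherwise. By (18), these terms total at most $2.4\lambda AS=0.024A$.

This proves the claim.

**The stored loss forces $m$ to be small.** Suppose that $m>S/2$. By (19) and the claim, $y_t$ has a set of at most $T$ of its $w$-coordinates whose absolute values sum to some

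$$
v\ge0.6\cdot\frac\sigma5\cdot\frac m2>0.03\,\sigma S .
$$

Those of absolute value at least $v/(2T)$ contribute at least $v/2$ to this sum. Lemma 3 then gives, for an absolute constant $a_0>0$,

$$
H(w(y_t))\ge\frac v{128}\min\Big\{\frac{\ell v}{256T},\vartheta\Big\}\ge a_0\min\Big\{\frac{L\sigma^2D^4}{T\Delta^2},\frac{\sigma^2D^2}{W\Delta}\Big\}\ge\frac{a_0}{a^2}\Delta .
$$

Choose $a$ so that $a_0/a^2\ge5$. By (18), $F_0(y_t)\ge0.81\cdot5\Delta>4\Delta$. This contradicts the fact that $t$ is active, so (17) holds at $t$.

Finally, apply Lemma 4 with $n=T$. Every output satisfies either $\|\bar x\|>2D$ or $r(\bar x)\ge0.9D$. In both cases $F_0(\bar x)\ge0.81\Delta$, and hence $F(\bar x)\ge0.81\Delta$. ∎

## D Proof of the interpolation lower bound (Theorem 5)

For $s<t$, the coefficient of $-g_s$ in $z_t$ is $\gamma_s$. Its coefficient in $x_t$ is at least $c_t\gamma_s$. Therefore

$$
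y_t=x_1-\sum_{s<t}h_{t,s}g_s,\qquad h_{t,s}\ge\nu\gamma_s>0. \tag{20}
$$

Put

$$
\varepsilon=\min\Big\{\frac{LD^2}8,\Big(\frac{\nu^2L\sigma^2D^4}{40T}\Big)^{1/3}\Big\},\qquad S=\frac{D^2}{2\varepsilon}.
$$

In both cases below, $u=0$.

**Case 1: $\sum_sh_s<S$.** Take $F(r)=\varepsilon r_+^2/(2D^2)$ on $\mathbb R$, with $x_1=D$ and exact gradients. This loss is convex and $L$-smooth. All query points are at most $D$, so all gradients lie in $[0,\varepsilon/D]$. Hence $\bar x\ge D-S\varepsilon/D=D/2$, and $F(\bar x)\ge\varepsilon/8$.

**Case 2: $\sum_sh_s\ge S$.** Here the noise will drive the run uphill from a point of zero loss. Let $n$ be the largest index with $\sum_{s\ge n}h_s\ge S$. Put $b_s=\nu\sigma h_s$ and $B=\sum_{s\ge n}b_s^2$. By Cauchy–Schwarz,

$$
B\ge\nu^2\sigma^2S^2/T\ge10\varepsilon/L .
$$

Define the step function

$$
\varphi(v)=\begin{cases}0,&v\le0,\\2v^2,&0\le v\le1/2,\\1-2(1-v)^2,&1/2\le v\le1,\\1,&v\ge1.\end{cases}
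$$

It satisfies $0\le\varphi'\le2$, and $|\varphi''|\le4$ almost everywhere. On $\mathbb R\times\mathbb R^T$, take $x_1=(D,0)$ and

$$
H(w)=\frac\varepsilon B\sum_{s\ge n,\ b_s>0}b_s^2\,\varphi\Big(\frac{|w_s|}{b_s}\Big),\qquad F(r,w)=\varphi\Big(\frac r{2D}\Big)H(w)+\varepsilon\Big(\frac rD-1\Big)_+^2 .
$$

*Smoothness.* We have $0\le H\le\varepsilon$, $\|\nabla H\|\le2\varepsilon/\sqrt B$ and $\|\nabla^2H\|\le4\varepsilon/B$. The gradient of $F$ is locally Lipschitz. Summing the bounds for the Hessian blocks gives, almost everywhere,

$$
\|\nabla^2F\|\le\frac{3\varepsilon}{D^2}+\frac{2\varepsilon}{D\sqrt B}+\frac{4\varepsilon}B\le\frac{4\varepsilon}{D^2}+\frac{5\varepsilon}B\le L .
$$

*Star-convexity.* Let $v=r/(2D)$. Since $\langle\nabla H(w),w\rangle\ge0$,

$$
\langle\nabla F(x),x\rangle-F(x)\ge\big(v\varphi'(v)-\varphi(v)\big)H+\varepsilon(4v^2-1)\mathbf 1\{v\ge1/2\}.
$$

For $v\le1/2$ we have $v\varphi'\ge\varphi$, so the right side is nonnegative. For $v\ge1/2$ we have $v\varphi'-\varphi\ge1-2v^2$. As $H\le\varepsilon$, the right side is then at least $2v^2H\ge0$.

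*The oracle.* At $(r,w)$, return $\nabla F(r,w)$ plus noise $\pm\sigma$, with a uniform sign, in the first coordinate of $w$ that equals zero. If there is no such coordinate, add no noise.

*The run.* We claim that at $y_t$ we have $|w_s|=\sigma h_{t,s}$ for $s<t$, and $w_s=0$ for $s\ge t$. This is true for $t=1$. Whenever it holds, (20) shows that the coordinates $s<t$ are nonzero and satisfy $|w_s|\ge b_s$. Hence $\nabla H$ vanishes at $y_t$, and the noise at time $t$ lies in coordinate $t$. The claim follows by induction.

All query points have $r\le D$. So $\partial_rF(y_t)\in[0,\varepsilon/D]$, and this derivative vanishes for $t\le n$ because $H=0$ at those points. By the choice of $n$,

$$
r(\bar x)\ge D-\frac\varepsilon D\sum_{s>n}h_s\ge\frac D2 .
$$

Finally, $|w_s(\bar x)|=\sigma h_s\ge b_s$ for every $s$, so $H(w(\bar x))=\varepsilon$. Therefore $F(\bar x)\ge\varphi(1/4)\,\varepsilon=\varepsilon/8$. ∎
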